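# How finely must sparse codes be quantized to identify every dictionary?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hillar and Sommer constructed a finite set of $k$-sparse codes in $\mathbb R^m$ that identifies every dictionary satisfying the spark condition. We determine, to first order, the precision that such codes need. As $k$ and $m/k$ both tend to infinity, the least possible amplitude of an integer code set with this property is $(m/k)^{1+o(1)}$. The lower bound does not depend on the number of samples: one dictionary makes all codes of smaller amplitude ambiguous at once. We also show that no fixed finite alphabet of real numbers works when $k\ge 6$ and $m$ is large. In that case, all data from a suitable dictionary can be recoded with half as many columns and sparsity below $\sqrt{8k}$, and the order $\sqrt k$ is optimal. By contrast, any $100$ nonzero levels suffice for almost every dictionary.

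## I. Introduction

Sparse dictionary learning [1] explains data $\mathbf y\in\mathbb R^n$ by a model $\mathbf y=A\mathbf a$, in which $A$ is an unknown $n\times m$ matrix and the code $\mathbf a$ is *$k$-sparse* (has at most $k$ nonzero entries). Throughout, we assume

$$k\ge 2,\qquad m\ge 2k,\qquad n\ge 2k .$$

Even when $A$ is known, recovering every $k$-sparse code requires the *spark condition*:

$$\text{every } 2k \text{ columns of } A \text{ are linearly independent.}\tag{1}$$

Let $X$ be a set of $k$-sparse codes, and let $A$ satisfy (1). We say that $B$ *codes* a vector if that vector is a linear combination of at most $k$ columns of $B$. The dataset $AX$ has a *unique sparse coding* if every $B\in\mathbb R^{n\times m}$ that codes all of it satisfies

$$A=BPD\tag{2}$$

for a permutation matrix $P$ and an invertible diagonal matrix $D$. By (1), the codes then agree up to the same symmetry. As in [2], no condition is imposed on $B$.

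**Definition 1.** A set $X$ of $k$-sparse vectors is *universal* if $AX$ has a unique sparse coding for every $n\ge2k$ and every $A\in\mathbb R^{n\times m}$ satisfying (1).

Hillar and Sommer [2, Theorem 1] proved that there is a universal set of $k\binom mk^2$ codes. Its entries come from a Vandermonde matrix and range over an enormous number of values. Their motivating application, however, is communication between populations of neurons, whose activities have little precision. This leads to the following question.

**Problem 1.** Let $h(m,k)$ be the least $H$ for which some set of $k$-sparse integer vectors with entries in $[-H,H]$ is universal. How large is $h(m,k)$? Can many samples make up for few amplitude levels?

Since rescaling preserves universality, integer codes model any uniform quantizer. Our answers are collected in Table I. The main one is a lower bound.

**Theorem 1.** *For each $\gamma\in(0,1)$ there is a constant $C$ with the following property. If $k\ge C$, $m\ge Ck$ and $n\ge2k$, then there are a matrix $A\in\mathbb R^{n\times m}$ satisfying (1) and a matrix $B$ with at most $m/2$ columns such that $A\mathbf a$ is a combination of at most $k-1$ columns of $B$ for every $k$-sparse $\mathbf a\in\mathbb Z^m$ with*

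$$\|\mathbf a\|_\infty\le (m/k)^{1-\gamma}.$$

*In particular, no set of such codes is universal.*

| Nonzero entries of the codes | Further assumptions | Result when all such codes are observed |
|---|---|---|
| Integers of size at most $(m/k)^{1-\gamma}$ | $k$ and $m/k$ large, given $\gamma$ | Not unique for some $A$ satisfying (1) (Theorem 1) |
| Any fixed finite set of reals | $k\ge6$; $m$ large, given $k$ and the set | Not unique for some $A$ satisfying (1) (Theorem 2) |
| Any $C_0\frac mk\log^2\frac mk$ or more values | None | Unique for every $A$ satisfying (1) (Theorem 3) |
| Any $100$ or more values | None | Unique for almost every $A$ (Theorem 4) |

*Table I. Here $C_0$ is an absolute constant and $\log$ has base two.*

The third row shows that the exponent in Theorem 1 is sharp:

$$h(m,k)=(m/k)^{1+o(1)}\qquad\text{as }\min\{k,\,m/k\}\to\infty .\tag{3}$$

The support of a code carries about $k\log(m/k)$ bits, and its amplitudes carry about $k\log H$. To first order, then, universality becomes possible when the amplitudes carry as much information as the support.

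Earlier guarantees for all spark matrices need much more precision. The argument of [2], which extends work of Aharon, Elad and Bruckstein [3], places $k\binom mk$ vectors in general linear position on every support. Garfinkle and Hillar [4] use only $m$ supports and prove stability under noise, but still require more than $(k-1)\binom mk$ such vectors on each. At most $k-1$ vectors in general position in $\mathbb R^k$ share their first two coordinates. Integer codes meeting either hypothesis therefore have $(2H+1)^2>\binom mk$, which is at least $\frac k2\log(m/k)$ bits per entry. Equation (3) saves a factor of order $k$ in bits and shows that no further constant factor can be saved. The recent uniqueness theorem of Peng, Kleinberg and Garg [5, Theorem 1] allows competing dictionaries of other sizes, but its richness hypothesis excludes finite alphabets.

The closest negative results we know concern restricted data. Cohen and Gillis [6] construct ambiguous datasets of cubic size for square dictionaries with $k=m-1$. Awasthi and Vijayaraghavan [7, Proposition 4.8] give an ambiguous model with coefficients $\pm1$ and specially chosen supports. In our examples, every support and every admissible choice of amplitudes is observed.

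For a concrete case, take binary codes with $k=200$ and $m$ large. Theorem 2 gives a matrix $A$ that is injective on all real $200$-sparse vectors. Yet every sum of $200$ of its columns is a combination of just $39$ columns from a dictionary of half the size.

Section II constructs the examples. Section III states the matching uniqueness theorems, and Section IV proves them. Section V discusses consequences and limitations. The counting lemma behind the upper bound is proved in the Appendix.

## II. Non-uniqueness theorems

We write $[m]=\{1,\dots,m\}$ and $\rho=m/k$. For $S\subseteq[m]$, let $\operatorname{Span}\{A_S\}$ be the span of the columns of $A$ indexed by $S$, and let $\mathbb R^S$ be the space of vectors supported in $S$. If a matrix with fewer than $m$ columns codes $AX$, then padding it with zero columns violates (2), so $X$ is not universal.

Both constructions begin with a matrix $G$ that has few distinct entries and nearly satisfies (1). The first property makes the vectors $G\mathbf a$ easy to recode. The next lemma repairs the spark condition at a small cost.

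**Lemma 1.** *Suppose that every $2k$ columns of $G\in\mathbb R^{g\times m}$ have rank at least $2k-u$. Suppose also that each vector of $GX$ is a combination of at most $s$ out of $m'$ fixed vectors. Then for every $n\ge2k$ there are $A\in\mathbb R^{n\times m}$ satisfying (1) and $B\in\mathbb R^{n\times(m'+u)}$ such that each vector of $AX$ is a combination of at most $s+u$ columns of $B$.*

*Proof.* For $|S|=2k$, the kernel of $G$ on $\mathbb R^S$ has dimension at most $u$. A generic $u\times m$ matrix is injective on each of these finitely many kernels, so appending it below $G$ gives (1). Extend the $m'$ vectors by zeros, and add the $u$ new coordinate vectors to represent the new rows.

Finally, apply a generic linear map $\mathbb R^{g+u}\to\mathbb R^n$. It preserves all the representations, and it is injective on the span of any $2k$ columns. ∎

We shall choose $G$ at random, using a standard observation of Odlyzko [8].

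**Lemma 2.** *Let $g\ge2k>u\ge0$. Suppose that a $g\times2k$ matrix has independent entries, each taking any given value with probability at most $\theta$. Its rank is less than $2k-u$ with probability at most*

$$4^k\,\theta^{(u+1)(g-2k+u+1)}.$$

*Proof.* A vector in a fixed $j$-dimensional subspace is determined by some $j$ of its coordinates. A random column therefore lies in that subspace with probability at most $\theta^{g-j}$. If the rank is less than $2k-u$, then some $u+1$ columns lie in the span of the other $2k-u-1$. Condition on the latter columns, and sum over the at most $4^k$ choices. ∎

We first treat a fixed alphabet, where the recoding is a table lookup in the manner of the "four Russians" method [9].

**Theorem 2.** *Fix $k\ge 2$ and a finite set $\Sigma\subset\mathbb R$, and put $s=\lceil\sqrt{8k}\,\rceil-1$. For all sufficiently large $m$ and all $n\ge2k$, there are $A\in\mathbb R^{n\times m}$ satisfying (1) and $B$ with at most $m/2$ columns such that $A\mathbf a$ is a combination of at most $s$ columns of $B$ for every $k$-sparse $\mathbf a$ with nonzero entries in $\Sigma$. If $k\ge6$, then $s\le k$, so no set of these codes is universal.*

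*Proof.* Put $\delta=1/(8k)$. We begin by finding a set of entries that grows little under the operations we need. Konyagin and Łaba [10] used sets of polynomial values for a similar purpose. Let $\Gamma_0=\{0,1\}$ and

$$\Gamma_{j+1}=\Big\{\sum_{i=1}^k\alpha_ix_i:\ \alpha_i\in\Sigma\cup\{0,1\},\ x_i\in\Gamma_j\Big\}\supseteq\Gamma_j .$$

Each element of $\Gamma_j$ is a sum of at most $k^j$ monomials of degree at most $j$ in the elements of $\Sigma$. Hence

$$\log|\Gamma_j|\le(j+1)^{|\Sigma|}\log(k^j+1).$$

This bound is polynomial in $j$, so $|\Gamma_{j+1}|\le|\Gamma_j|^{1+\delta}$ for some $j$. Fix such a pair $\Gamma=\Gamma_j$ and $\Gamma'=\Gamma_{j+1}$. Implied constants below depend only on $k$ and $\Sigma$.

Set $q=\lfloor(s+1)/2\rfloor$ and $u=s-q$. Then $u<2k$ and

$$q(u+1)=\lfloor(s+1)^2/4\rfloor\ge2k .$$

Let $t$ be the largest integer with $|\Gamma'|^t\le m^{1-\delta}$. Then $|\Gamma|^t=\Omega(m^{1-2\delta})$, and $qt\ge2k$ for large $m$.

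Draw a $qt\times2m$ matrix with independent entries uniform in $\Gamma$. By Lemma 2, the expected number of sets of $2k$ columns having rank less than $2k-u$ is

$$O\big(m^{2k}|\Gamma|^{-tq(u+1)}\big)=O(m^{4k\delta})=O(\sqrt m).$$

Choose an outcome with at most $m$ such sets, delete one column from each, and keep $m$ of the remaining columns to form $G$.

For every code in the statement, the entries of $G\mathbf a$ belong to $\Gamma'$. Divide the rows into $q$ blocks of length $t$. For each block, list all vectors that have entries in $\Gamma'$ on the block and vanish elsewhere. Then $G\mathbf a$ is a sum of $q$ listed vectors. Lemma 1 gives sparsity $q+u=s$ with at most $qm^{1-\delta}+u\le m/2$ columns. ∎

A table lookup uses only the coefficient $1$. To reach the sharp exponent, the coefficients must carry about half of the information. The following lemma arranges this.

**Lemma 3.** *Fix integers $s\ge2$ and $t\ge1$. For every $M\ge1$, there is a set of $O_{s,t}(M^{t/s})$ vectors such that every $\mathbf y\in\mathbb Z^{s+t}$ with $\|\mathbf y\|_\infty\le M$ is a combination of at most $s+2$ of them.*

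*Proof.* We may assume that $M$ is large in terms of $s$ and $t$. Take a prime $p\in[M,2M]$ and put $\ell=\lceil(2tp)^{1/s}\rceil\le p$.

Fix $\mathbf y$, draw $\mathbf w$ uniformly from $\{0,\dots,p-1\}^{s+t}$, and write

$$\mathbf y+\mathbf w=(\mathbf c,\mathbf v)\in\mathbb Z^s\times\mathbb Z^t.$$

Modulo $p$, this vector is uniform. For fixed $j\le t$, consider the $\ell^s$ events

$$\mathbf x\cdot\mathbf c\equiv v_j\pmod p,\qquad \mathbf x\in\{0,\dots,\ell-1\}^s .$$

Each has probability $1/p$. They are pairwise independent, because no two of the linear forms $\mathbf x\cdot\mathbf c-v_j$ are proportional modulo $p$. By Chebyshev's inequality, none of them occurs with probability at most $p/\ell^s\le1/(2t)$.

Thus, with probability at least $1/2$, some $t\times s$ matrix $E$ with entries in $\{0,\dots,\ell-1\}$ satisfies $E\mathbf c\equiv\mathbf v\pmod p$. Writing $E_i$ for its columns, we then have

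$$\mathbf y=\sum_{i=1}^s c_i\,(\mathbf e_i,E_i)+p\,(\mathbf 0,\mathbf z)-\mathbf w,\qquad \mathbf z=\frac{\mathbf v-E\mathbf c}{p}\in\mathbb Z^t.\tag{4}$$

The entries of $\mathbf c$ and $\mathbf v$ have size at most $2p$, so $\|\mathbf z\|_\infty\le2s\ell$.

There are at most $(2M+1)^{s+t}$ vectors $\mathbf y$. By a union bound over independent draws, some list of $O_{s,t}(\log M)$ shifts $\mathbf w$ contains a successful shift for every $\mathbf y$. Take these shifts, the $s\ell^t$ possible vectors $(\mathbf e_i,E_i)$, and the $(4s\ell+1)^t$ possible vectors $(\mathbf 0,\mathbf z)$. Their number is $O_{s,t}(M^{t/s})$, and (4) uses $s+2$ of them. ∎

*Proof of Theorem 1.* Fix an integer $d\ge7$ such that

$$\kappa:=\Big(1-\gamma+\frac2d\Big)\frac{d+5}{d-5}<1 .$$

Assume $k\ge3d^3$, and set

$$b=\lceil k/d\rceil,\qquad g=2db\ge2k,\qquad \beta=\frac{3k\ln(2e\rho)}{b^2},\qquad\theta=e^{-\beta}.$$

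Draw a $g\times2m$ matrix whose entries independently take each value $j=0,1,2,\dots$ with probability $\theta(1-\theta)^j$. By Lemma 2, the probability that some $2k$ columns have rank less than $2k-b$ is at most

$$\binom{2m}{2k}4^k\theta^{b^2}\le(2e\rho)^{2k}(2e\rho)^{-3k}<\tfrac12 .$$

An entry has mean $e^\beta-1\le\beta e^\beta$. Put $\Delta=4g\beta e^\beta$. By Markov's inequality, the sum of all entries is at most $m\Delta$ with probability at least $1/2$.

Some outcome therefore meets both the rank bound and the sum bound. In this outcome, at least $m$ columns have sum at most $\Delta$. Keep $m$ of them to form $G$. Since $g\beta\le6d^2\ln(2e\rho)$ and $\beta\le\ln(2e\rho)/d$, we have

$$\Delta=O_d(\rho^{2/d}).\tag{5}$$

Now put $H=\rho^{1-\gamma}$ and $M=2d^2H\Delta$. For each code in the statement, $G\mathbf a$ is an integer vector with $\|G\mathbf a\|_1\le kH\Delta$. Divide the rows into $b$ blocks of length $2d$. Supply each block with its coordinate vectors and with the vectors from Lemma 3 for $s=d-5$ and $t=d+5$.

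At most $kH\Delta/M\le b/(2d)$ blocks of $G\mathbf a$ contain an entry of size greater than $M$. Together, these blocks are represented by at most $b$ coordinate vectors. Every other block needs at most $d-3$ vectors. Hence $G\mathbf a$ is a combination of at most $b(d-2)$ of the supplied vectors.

Apply Lemma 1 with $u=b$. Since $k\ge d^2$, the resulting sparsity is at most

$$b(d-1)\le(k/d+1)(d-1)\le k-1 .$$

By (5), the number of columns is $O_d\big(bM^{(d+5)/(d-5)}\big)=O_d(k\rho^\kappa)$. This is at most $k\rho/2=m/2$ once $\rho$ is large in terms of $\gamma$. ∎

The sparsity in Theorem 2 is optimal up to a factor of $2+o(1)$ as $k$ grows, already for binary codes.

**Proposition 1.** *Let $m$ be sufficiently large in terms of $k$, and let $A$ satisfy (1). Suppose that $B$ has $m$ columns and that every sum of $k$ distinct columns of $A$ is a combination of at most $s$ columns of $B$. Then $(s+1)(s+2)>2k$.*

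*Proof.* Suppose otherwise, so that $s+1\le k$. Fix a set $Q$ of $k-s-1$ indices. There are $\Omega_k(m^{s+1})$ sets $Z$ of size $s+1$ disjoint from $Q$, but at most $m^s$ spans of $s$ columns of $B$. For large $m$, one such span $W$ contains $A(\mathbf 1_Q+\mathbf 1_Z)$ for more than $4^k$ sets $Z$.

Among these, choose $Z_1,\dots,Z_{s+2}$ so that each contains an index outside its predecessors. This is possible because the union of the predecessors has fewer than $2k$ elements. The $s+1$ vectors $\mathbf 1_{Z_j}-\mathbf 1_{Z_1}$ with $j\ge2$ are independent, and together they involve at most $2k$ coordinates. By (1), their images under $A$ are independent. These images lie in $W$, contradicting $\dim W\le s$. ∎

## III. Statements of uniqueness theorems

The positive results need no arithmetic structure in the alphabet.

**Definition 2.** For a set $\Sigma$ of $H$ nonzero real numbers, let $X(\Sigma)$ consist of the $\binom mkH^k$ vectors with exactly $k$ nonzero entries, all in $\Sigma$.

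**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for $k\ge2$, $m\ge2k$ and*

$$|\Sigma|=H\ge C_0\,\frac mk\log^2\frac mk .\tag{6}$$

*Let $A\in\mathbb R^{n\times m}$ satisfy (1). If $B\in\mathbb R^{n\times m}$ codes $A\mathbf a$ for all but at most a fraction $1/(25m)$ of the $\mathbf a\in X(\Sigma)$, then (2) holds. In particular, $X(\Sigma)$ is universal.*

Taking $\Sigma=\{1,\dots,H\}$ and combining with Theorem 1 proves (3), in the following form.

**Corollary 1.** *For each $\gamma\in(0,1)$, if $k$ and $m/k$ are sufficiently large, then*

$$(m/k)^{1-\gamma}<h(m,k)\le\big\lceil C_0(m/k)\log^2(m/k)\big\rceil .$$

The tolerance in Theorem 3 also shows that low precision does not force exponentially many samples. We have not optimized the count.

**Corollary 2.** *Under the assumptions of Theorem 3, a set of $N\ge325\,k^2m^2\ln H$ independent uniform draws from $X(\Sigma)$ is universal with probability at least $1-H^{-k^2m}$.*

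The answer changes if a null set of dictionaries may be discarded.

**Theorem 4.** *Let $k\ge2$ and $m,n\ge2k$, and fix a finite set $\Sigma$ of at least $100$ nonzero reals. For almost every $A\in\mathbb R^{n\times m}$, the dataset $AX(\Sigma)$ has a unique sparse coding.*

Hillar and Sommer [2, Section III] use a toy polynomial to warn that a guarantee for almost every $A$ need not yield one for every $A$. Theorems 1 and 4 exhibit this gap within dictionary learning. For $k$ and $m/k$ large, the codes with amplitudes $1,\dots,100$ identify almost every matrix, but they fail for some matrix satisfying (1).

## IV. Proofs of uniqueness theorems

We count the data points in subspaces of dimension slightly larger than $k$. Averaging over such spans of columns of $B$ is a form of the cell-sampling method for data structures [11].

Write $X=X(\Sigma)$. For a parameter $0<\varepsilon\le1/8$, put

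$$r=k+\lfloor\varepsilon k\rfloor\le2k-2,\qquad \mu=\binom rkH^k,\qquad\eta=\frac1{25m}.$$

Thus $\mu$ is the number of codes supported in a given $r$-set.

We need two elementary counts. Since $\binom r{j-1}\big/\binom rj\le k/(r-k+1)<1/\varepsilon$ for $1\le j\le k$,

$$\binom r{k-i}H^{k-i}\le\mu\,(\varepsilon H)^{-i}\qquad(0\le i\le k).\tag{7}$$

Also, if $|R|=r$ and $V$ is a proper subspace of $\mathbb R^R$, then

$$|X\cap V|\le(\varepsilon+1/H)\,\mu.\tag{8}$$

To see this, take a linear equation that holds on $V$ and involves some coordinate $j\in R$. A fraction $(r-k)/r\le\varepsilon$ of the codes supported in $R$ vanish at $j$. Among the others, at most a fraction $1/H$ satisfy the equation.

For a subspace $W\subseteq\mathbb R^n$, let $\omega(W)$ be the number of $\mathbf a\in X$ with $A\mathbf a\in W$. The property we seek is that every $W$ of dimension at most $r$ satisfies

$$\omega(W)\le\begin{cases}(1+\eta)\mu&\text{if }W=\operatorname{Span}\{A_R\}\text{ for some }r\text{-set }R,\\ \mu/4&\text{otherwise.}\end{cases}\tag{9}$$

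**Lemma 4 (Main Lemma).** *Suppose that $H\ge2^{16}\rho\log^2(H+1)$, and take $\varepsilon=1/(8\log(H+1))$. Then (9) holds for every $A$ satisfying (1).*

The proof is in the Appendix. The next lemma turns this count into uniqueness. Its step of intersecting spans follows the idea of [2, Lemma 1].

**Lemma 5.** *Suppose that $A$ satisfies (1) and (9). If $B\in\mathbb R^{n\times m}$ codes $A\mathbf a$ for at least a fraction $1-\eta$ of the $\mathbf a\in X$, then (2) holds.*

*Proof.* Whenever $A\mathbf a$ is coded, choose a $k$-set $T(\mathbf a)$ with $A\mathbf a\in\operatorname{Span}\{B_{T(\mathbf a)}\}$. Let $f(U)$ count the $\mathbf a$ with $T(\mathbf a)\subseteq U$. Then $f(U)\le\omega(\operatorname{Span}\{B_U\})$.

A uniform $r$-set contains a given $k$-set with probability $\binom rk/\binom mk$. The mean of $f$ over $r$-sets is therefore at least $(1-\eta)\mu$, while its maximum is at most $(1+\eta)\mu$. Call an $r$-set $R$ *rich* if $f(R)>3\mu/4$. Markov's inequality applied to $(1+\eta)\mu-f$ shows that at most a fraction $8\eta$ of the $r$-sets are not rich.

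For rich $R$, property (9) gives an $r$-set $\pi(R)$ with

$$\operatorname{Span}\{B_R\}=\operatorname{Span}\{A_{\pi(R)}\}.$$

In particular, the columns of $B_R$ are independent.

Call an $(r-1)$-set $Q$ *good* if it lies in two different rich sets. Let $R_1,R_2$ be any two such sets. Their spans differ. Indeed, $f(Q)\le\mu/4$ by (9), so a common span $W$ would have

$$\omega(W)\ge f(R_1)+f(R_2)-f(Q)>5\mu/4,$$

contrary to (9). Hence the two spans intersect in $\operatorname{Span}\{B_Q\}$, and their sum has dimension $r+1$. Any $r+2\le 2k$ columns of $A$ are independent, so $|\pi(R_1)\cup\pi(R_2)|=r+1$. It follows that

$$\operatorname{Span}\{B_Q\}=\operatorname{Span}\{A_{\pi(R_1)\cap\pi(R_2)}\}.\tag{10}$$

Each $(r-1)$-set lies in $m-r+1\ge3$ sets of size $r$. If it is not good, at least two thirds of these are not rich. So at most a fraction $12\eta$ of the $(r-1)$-sets are not good. The fraction of $r$-sets that are not rich, or that contain an $(r-1)$-set that is not good, is thus at most

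$$8\eta+12r\eta\le16r\eta<r/m .$$

A fraction $r/m$ of the $r$-sets contain any given index $j$. Therefore $j$ belongs to a rich set $R$ all of whose $(r-1)$-subsets are good. By (10), the line

$$\operatorname{Span}\{B_j\}=\bigcap_{l\in R\setminus\{j\}}\operatorname{Span}\{B_{R\setminus\{l\}}\}$$

is an intersection of spans of subsets of the independent columns $A_{\pi(R)}$. It is consequently spanned by one column of $A$.

Every column of $B$ is thus a nonzero multiple of a column of $A$. If some column $A_j$ were missed, then by (1) no $A\mathbf a$ with $a_j\ne0$ would be coded. Such codes form a fraction $k/m>\eta$ of $X$. So no column is missed, and (2) follows. ∎

*Proof of Theorem 3.* We have $\rho\ge2$, and $H/\log^2(H+1)$ is increasing for large $H$. For a sufficiently large absolute constant $C_0$, therefore, (6) implies the hypothesis of Lemma 4. Apply Lemmas 4 and 5. ∎

*Proof of Theorem 4.* Only finitely many subspaces $V$ are spanned by subsets of $X$. Almost every $A$ satisfies (1) and has rank $\min\{n,\dim V\}$ on each of them. Fix such an $A$. By Lemma 5, it suffices to verify (9) with $\varepsilon=1/8$.

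Let $\dim W\le r$, and let $V$ be spanned by the $\mathbf a\in X$ with $A\mathbf a\in W$. Since $r<n$, we have $\dim V\le r$. Choose an $r$-set $R$ such that restriction to the coordinates in $R$ is injective on $V$.

If $V=\mathbb R^R$, then $W=\operatorname{Span}\{A_R\}$ and $\omega(W)=\mu$. Otherwise $V\cap\mathbb R^R$ is a proper subspace of $\mathbb R^R$. We use (8) for the codes supported in $R$, and (7) for those with $k-i$ nonzero entries in $R$, where $i\ge1$. This gives

$$\frac{\omega(W)}\mu\le\frac18+\frac1{100}+\sum_{i\ge1}\Big(\frac8{100}\Big)^i<\frac14 .\qquad∎$$

*Proof of Corollary 2.* We use a theorem of Rónyai, Babai and Ganapathy [12]. It states that polynomials in $v$ variables whose degrees sum to $\sigma$ have at most $\binom{\sigma+v}{v}\le(\sigma+1)^v$ zero-patterns. A zero-pattern records which of the polynomials vanish at a point.

Suppose that a pair $(A,B)$ shows the sample not to be universal. Some column of $A$ is then a multiple of no column of $B$. A generic linear map to $\mathbb R^{2k}$ preserves this fact, condition (1), and all representations. We may therefore assume $n=2k$.

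The set of $\mathbf a\in X$ for which $B$ codes $A\mathbf a$ is determined by the zero-pattern of the minors of the matrices $(B_T\mid A\mathbf a)$, where $|T|=k$ and $\mathbf a\in X$. These minors are polynomials in the $v=4km$ entries of $A$ and $B$, and

$$\sigma+1\le(k+1)\,2^{3k+1}\binom mk^2H^k+1\le H^{3k}.$$

At most $H^{12k^2m}$ subsets of $X$ arise in this way. By Theorem 3, each subset arising from a pair that satisfies (1) but not (2) has density less than $1-\eta$. The sample lies inside one of them with probability at most $H^{12k^2m}e^{-\eta N}\le H^{-k^2m}$. ∎

## V. Discussion

For uniformly quantized codes with $k$ and $m/k$ large, the universality theorem of [2] can be improved to $(1+o(1))\log(m/k)$ bits per coefficient and no further. Additional samples cannot replace the missing precision.

*Mathematical remarks.* A sparse recoding of a dataset is the same object as a linear data structure for the corresponding queries [13]. In that language, Section II shows that the spark condition does not prevent short query times for codes of small amplitude.

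Three questions remain open here. Theorem 2 does not settle whether a fixed alphabet can be universal when $2\le k\le5$. The sharp lower bound is proved for integer codes, and a real alphabet chosen in terms of $m$ might need fewer levels. Finally, we have not determined the growth of $h(m,k)$ for an individual fixed $k$.

*Practical consequences.* With discrete coefficients, exact reconstruction of all possible data does not certify recovery under the spark condition alone. A learner that prefers smaller and sparser models can strictly prefer the wrong dictionary. Our examples are worst cases, however. We make no claim that $A$ is well conditioned or that $B$ satisfies (1), and either requirement could change the threshold.

*Relevance to neuroscience.* In the model of [2], [14], a receiving region learns to decode sparse activity sent through a linear bottleneck. Suppose that activities are spike counts and that $k$ and $m/k$ are large. A guarantee for every wiring that satisfies (1) then needs counts ranging up to $(m/k)^{1-o(1)}$, roughly the reciprocal of the fraction of active cells. For generic wiring, a bounded range suffices. With coarse activities, a uniqueness argument must therefore use more about the wiring or the learner than the spark condition.

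## Appendix: Counting codes in a subspace

*Proof of Lemma 4.* The hypothesis gives

$$H\ge2^{17},\qquad\varepsilon\le\frac1{136},\qquad\varepsilon^2H\ge2^{10}\rho,\qquad(H+1)^{8\varepsilon}=2 .\tag{11}$$

Fix $W$ with $\dim W\le r$. For $U\subseteq[m]$, define

$$L_U=\{\mathbf a\in\mathbb R^U:A\mathbf a\in W\},\qquad d(U)=\dim L_U,\qquad c(U)=|U|-d(U).$$

Thus $c(U)$ is the rank of the columns $A_U$ modulo $W$; we call it the *rank* of $U$. By (1),

$$d(U)\le r\qquad\text{whenever }|U|\le2k.\tag{12}$$

A support of size $k$ and rank $c$ contributes at most $H^{k-c}$ to $\omega(W)$. We sort the supports by rank.

*Supports of rank at least $2k-r$.* Here $k-c\le\varepsilon k$. These supports contribute at most

$$\binom mkH^{\varepsilon k}\le H^k\,(2e\rho/H)^k\le2^{-10k}\mu.\tag{13}$$

This settles the first case of (9), as follows. Let $W=\operatorname{Span}\{A_R\}$ with $|R|=r$. Exactly $\mu$ codes are supported in $R$. By (1), the support $S$ of any other code counted by $\omega(W)$ has $|S\cup R|>2k$, which is impossible if $r=k$.

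If $r>k$, any $2k-r$ columns indexed by $S\setminus R$ are independent modulo $W$, so these other codes are counted in (13). Moreover $k\ge1/\varepsilon$, which gives $2^k\ge H\ge25\rho$. Since also $2^k\ge k$, we obtain $2^{-10k}\le\eta$, as required.

From now on, assume that $W$ is not the span of $r$ columns of $A$.

*Supports of rank $c$ with $\varepsilon k\le c<2k-r$.* Choose $c$ columns of the support that are independent modulo $W$. At most $r$ further columns of $A$ lie in their span modulo $W$. Otherwise, a set of $c+r+1\le2k$ columns would violate (12). There are therefore at most $\binom mc\binom r{k-c}$ supports of rank $c$. By (7) and (11), they contribute at most

$$\mu\binom mc(\varepsilon H)^{-c}\le\mu\Big(\frac{e\rho}{\varepsilon^2H}\Big)^c\le\mu\Big(\frac e{1024}\Big)^c .$$

The sum over $c\ge1$ is less than $\mu/100$.

*Supports of rank less than $\varepsilon k$.* We may assume that there is such a support $S_0$. If $S$ is another, then (12) gives

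$$|S\cup S_0|=c(S\cup S_0)+d(S\cup S_0)\le2\varepsilon k+r .$$

Hence

$$|S\setminus S_0|\le3\varepsilon k.\tag{14}$$

Among the sets $F\supseteq S_0$ of size at most $2k$, choose one maximizing $d(F)-4\varepsilon|F|$. Put $\nu=r-d(F)$. Since $d(S_0)>(1-\varepsilon)k$, we have

$$0\le\nu\le2\varepsilon k,\qquad 4\varepsilon(|F|-k)\le d(F)-d(S_0)\le2\varepsilon k .$$

In particular, $|F|\le3k/2$.

We first count the possible parts of a code outside $F$. Let $K$ be the image of $L_{[m]}$ under deletion of the coordinates in $F$. For $Z$ disjoint from $F$, let $K_Z=K\cap\mathbb R^Z$. This is the image of $L_{F\cup Z}$, and the kernel of the deletion map is $L_F$. By (12) and the maximality of $F$,

$$\dim K_Z=d(F\cup Z)-d(F)\le\min\{\nu,\,4\varepsilon|Z|\}\qquad\text{if }|Z|\le k/2.\tag{15}$$

Call a vector a *$w$-word* if it has exactly $w$ nonzero entries, all in $\Sigma$. We claim that if $|Z|\le k/2$, then every $j$-dimensional subspace $V\subseteq K_Z$ contains at most $2^{j+w}$ $w$-words. The argument is Karger's contraction method [15], in the form used for linear codes by Khanna, Putterman and Sudan [16].

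Induct on $j$. If $j\le8\varepsilon w$, then $V$ contains at most $(H+1)^j\le2^w$ such words. Otherwise, let $Z'$ be the set of coordinates that do not vanish identically on $V$. Applying (15) to $Z'$ gives $|Z'|\ge j/(4\varepsilon)>2w$. Each $w$-word thus vanishes on more than half of $Z'$, so some coordinate of $Z'$ vanishes on at least half of the $w$-words in $V$. Setting this coordinate to zero lowers the dimension by one, and the claim follows.

Now let $Z$ be a uniform subset of $[m]\setminus F$ of size $z=\lfloor k/2\rfloor\ge k/3$. Such sets exist because $m-|F|\ge k/2$. For $w\le3\varepsilon k\le z$, the set $Z$ contains a given $w$-set with probability at least

$$\binom zw\Big/\binom mw\ge\Big(\frac z{em}\Big)^w\ge(3e\rho)^{-w}.$$

Each $K_Z$ contains at most $2^{\nu+w}$ $w$-words. Averaging over $Z$ gives

$$\#\{w\text{-words in }K\}\le2^\nu(6e\rho)^w\le2^\nu(17\rho)^w\qquad(w\le3\varepsilon k).\tag{16}$$

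It remains to count the parts inside $F$. Choose $I\subseteq F$ of size $d(F)=r-\nu$ such that restriction to $I$ is injective on $L_F$. A vector in $L_{[m]}$ is then determined by its entries in $I$ together with its entries outside $F$.

Consider the remaining codes that have exactly $k-i$ nonzero entries in $I$, where $i\ge1$. By (14), the part of such a code outside $F$ is a $w$-word of $K$ with $w\le\min\{i,3\varepsilon k\}$. By (16), the number of these codes is at most

$$2(17\rho)^i\cdot2^\nu\binom{r-\nu}{k-i}H^{k-i}.$$

A uniform $(k-i)$-subset of an $r$-set avoids $\nu$ given elements with probability at most $((r-k+i)/r)^\nu$. Therefore

$$2^\nu\binom{r-\nu}{k-i}\le\Big(\frac{2(r-k+i)}r\Big)^\nu\binom r{k-i}\le2^i\binom r{k-i}.$$

For the last inequality, the base is at most $1$ when $i\le k/4$. When $i>k/4$, the base is at most $2$ and $\nu\le i$. Using (7) and (11), all $i\ge1$ together contribute at most

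$$2\mu\sum_{i\ge1}\Big(\frac{34\rho}{\varepsilon H}\Big)^i\le2\mu\sum_{i\ge1}4096^{-i}<\frac\mu{100}.$$

Finally, the codes with $i=0$ are supported in $I$. Extend $I$ to an $r$-set $R$. Since $\dim W\le r$ and $W\ne\operatorname{Span}\{A_R\}$, the space $L_R$ is a proper subspace of $\mathbb R^R$. By (8), these codes number at most $(\varepsilon+1/H)\mu<\mu/100$.

Adding the four contributions gives $\omega(W)\le(2^{-10k}+3/100)\,\mu<\mu/4$. ∎
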